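\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Black-box variational optimization without a spectral gap:\\ an entropy law and a critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Napp introduced a black-box model for the measurement cost of variational quantum algorithms. They showed that $\Theta(n^2/\eps)$ gradient measurements optimize a family of $n$ non-interacting qubits to precision $\eps$. We prove tight bounds in their model for interacting systems, assuming neither a spectral gap nor convexity. We count oracle queries and do not bound classical running time.

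For any Hamiltonian with $O(n)$ known Pauli terms, unknown coefficients and bounded local strength, $O(n+n^2S/\eps^2)$ gradient measurements suffice, where $S$ is the largest entropy of a state with excess energy at most $\eps$. Among spin chains with entropy at most $S$ this is optimal for queries of all orders, provided $\eps\le n/32$ and $2+2\eps\ln(n/\eps)\le S\le n/2$. In that range, energy measurements are worse by a factor $\Omega(S)$, whichever states are queried.

We then add a ferromagnetic Ising coupling to the Harrow--Napp family, whose unknown fields have a size chosen according to $\eps$, and average the error over the signs of the fields. For the critical chain and $C/n\le\eps\le cn$, the query complexity is $\Theta(n(n/\eps)^{11/8})$. So no ansatz and no optimizer recovers the $1/\eps$ rate. In dimension three and higher, for $1\le\eps\le cn$, it is $\Theta(n^2/\eps)$ at every fixed coupling, including the critical one.
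\end{abstract}

\section{Introduction}

\subsection{The measurement cost of variational algorithms}

A variational algorithm searches for a low-energy state of a Hamiltonian $H$ by measuring trial states. Each measurement gives a noisy estimate of the energy or of one of its derivatives. A basic question is how many measurements are needed to come within $\eps$ of the ground energy.

Harrow and Napp \cite{HN} made this question precise by placing $H$ inside an oracle. They solved one example, in which $n$ independent qubits feel weak fields of unknown sign. With a suitable ansatz the energy is strongly convex, and stochastic gradient descent uses $O(n^2/\eps)$ queries, which is optimal. Without strong convexity, their general bounds scale as $1/\eps^2$. They asked how strong convexity behaves in realistic problems, and suggested that their example may be representative because a many-body system near its ground state resembles a gas of quasiparticles.

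Many systems of interest, such as metals and critical magnets, have no gap. For these it is unclear whether to expect $1/\eps$, $1/\eps^2$ or something else. An analysis of one optimizer on one ansatz cannot decide the matter, since another choice might do better. Our lower bounds cover every ansatz and every optimizer, and the rates we obtain are expressed through physical properties of $H$.

\subsubsection{Shot noise as quenched disorder}

After $t$ measurements per term, an algorithm knows each coefficient of $H$ up to a random error of order $\delta=t^{-1/2}$. It is in effect optimizing $H$ plus weak static disorder, and its error reflects how the ground state responds to that disorder.

The response can be anomalous. Here is the usual scaling heuristic for the critical Ising chain. A region of length $\ell$ can be magnetized to $\ell^{-1/8}$ per site at energy cost $1/\ell$. A random field of size $\delta$ repays $\delta\ell^{1/2-1/8}$. The two balance at $\delta=\ell^{-11/8}$, where the energy at stake per site is $\ell^{-2}$. Setting this equal to $\eps/n$ predicts $t=(n/\eps)^{11/8}$. We prove this prediction, including against adaptive algorithms.

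\subsection{Summary of results}

As in \cite{HN}, a query of order $k$ returns a one-measurement estimate of a $k$th derivative of the energy. Energy measurements have order zero and gradient measurements have order one. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Family & First order & All orders & Zeroth order\\
\midrule
Chains with entropy at most $S$ & $O(n^2S/\eps^2)$ & $\Omega(n^2S/\eps^2)$ & $\Omega(n^2S^2/\eps^2)$\\
Critical Ising chain & $O(n(n/\eps)^{11/8})$ & $\Omega(n(n/\eps)^{11/8})$ & $\Omega(n^2(n/\eps)^{7/8})$\\
Ising ferromagnet, $D\ge3$ & $O(n^2/\eps)$ & $\Omega(n^2/\eps)$ & \\
\bottomrule
\end{tabular}
\caption{Query bounds, in the parameter ranges of Theorems~\ref{thm:minimax}, \ref{thm:critical} and \ref{thm:3d}. The first row concerns worst-case error. The other rows concern error averaged over unknown field signs. None of these lower bounds restricts the states that may be queried.}\label{tab}
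\end{table}

\subsubsection*{An entropy law}

Let $S_H(\eps)$ be the largest von Neumann entropy of a state whose energy is within $\eps$ of the ground energy of $H$.

\begin{theorem}[Informal]
If $H$ has $O(n)$ known Pauli terms and bounded local strength, then $O(n+n^2S_H(\eps)/\eps^2)$ first-order queries suffice for precision $\eps$. For $\eps\le n/32$ and $2+2\eps\ln(n/\eps)\le S\le n/2$, the class of short-range chains with $S_H(\eps)\le S$ requires $\Omega(n^2S/\eps^2)$ queries of any order, and $\Omega(n^2S^2/\eps^2)$ queries if only order zero is allowed.
\end{theorem}

This gives a quantitative form of the quasiparticle picture, in which only the number of low-lying states matters. A gas of gapped quasiparticles has $S_H(\eps)=O(\eps\log(n/\eps))$, which gives the rate $n^2/\eps$ up to a logarithm. A power law $S=n(\eps/n)^\alpha$ gives $n(n/\eps)^{2-\alpha}$. Every exponent between $1$ and $2$ is therefore the optimal one for some class of chains.

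\subsubsection*{A critical exponent}

For a particular model one can ask for the exact rate. We take the example of \cite{HN}, with unknown field signs $v\in\{\pm1\}^n$ and a field size depending on $\eps$, and add a known Ising coupling.

\begin{theorem}[Informal]
For the critical chain and $C/n\le\eps\le cn$, precision $\eps$ on average over $v$ takes $\Theta(n(n/\eps)^{11/8})$ queries. First-order queries attain this rate and higher orders do not improve it. Zeroth-order algorithms are slower by a factor $\Omega(\sqrt{n\eps})$. In dimension $D\ge3$, at any fixed ferromagnetic coupling and for $1\le\eps\le cn$, the complexity is $\Theta(n^2/\eps)$.
\end{theorem}

As a consequence, no ansatz for the critical family has the combination of normalization and strong convexity used in \cite{HN} (Corollary~\ref{cor:convex}). The main step is to show that a weak random longitudinal field of size $\delta$ lowers the ground energy of a long critical chain by $\Theta(n\delta^{16/11})$ on average, with an upper bound that extends to adaptively generated fields.

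Our upper bounds concern measurements only. The algorithms build an estimate of $H$ from gradient measurements and then minimize it, and the second step need not be efficient. We do not prove matching upper bounds for zeroth-order algorithms.

\subsection{Related work}

The closest work is \cite{HN}. We take from it the oracle, the design of the unknown fields, and the observation that a query reveals at most one biased coin. Later analyses of shot noise treat specific optimizers. These include stochastic gradient methods \cite{Sweke}, Riemannian gradient descent \cite{Qin}, and gradient descent with warm starts along a gapped path \cite{ZBWL}. The effects of finite sampling are studied numerically in \cite{AMTC,Scriva}, and \cite{AMTC} interprets shot noise as an effective temperature. Gradient estimation by shadow tomography \cite{Abbas} concerns a different resource, namely copies of an unknown state. We know of no earlier tight query bound for a critical system in the model of \cite{HN}.

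Our entropy bound combines Nayak's argument for random access codes \cite{Nayak} with information-theoretic bounds on selection bias \cite{RZ,XR}. Obtaining fast rates by counting only near-optimal candidates is the localization idea of statistical learning theory \cite{Catoni}. The matching lower bound uses Assouad's method \cite{Tsybakov}, and the extra factor for zeroth-order queries parallels \cite{Shamir}. Valuing an experiment by optimizing against the posterior mean is standard in Bayesian decision theory \cite{FPD}.

The scaling heuristic above is in the style of Harris \cite{Harris} and of Imry and Ma \cite{IM}. Rigorous counterparts for the classical planar Ising model in a random field appear in \cite{BS,DHX}. The exponent for the quantum chain is different because its disorder is constant in imaginary time. Our proof relies on the correlation inequality of Ding, Song and Sun \cite{DSS}, the crossing estimates of Duminil-Copin, Li and Manolescu \cite{DLM}, and Pfeuty's exact solution \cite{Pfeuty}.

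\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and records the results we import. Section~\ref{sec:oracle} describes the oracle. Section~\ref{sec:entropy} proves the entropy law, and Section~\ref{sec:ising} treats the Ising families. Section~\ref{sec:open} lists open questions. Appendix~\ref{app} derives two correlation estimates for the critical chain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions and notation}

Logarithms are natural, $\mathsf S(\rho)$ is the von Neumann entropy, and $\ev{A}_\psi=\langle\psi|A|\psi\rangle$. Vectors carry the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a dependence is stated.

Write a Hamiltonian on $n$ qubits as $H=\sum_{a=1}^m h_aP_a$, with distinct non-identity Pauli products $P_a$. Put
\[
\Lambda=\sum_a|h_a|,\qquad \Gamma_j=\sum_{a:\ j\in\operatorname{supp}P_a}|h_a|.
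\]
We say that $H$ has \emph{strength} at most $g$ if $\Gamma_j\le g$ for every qubit $j$.

\begin{definition}[Entropy profile]
$S_H(\eps)=\max\{\mathsf S(\rho):\tr\rho H\le\lmin(H)+\eps\}$.
\end{definition}

Mixing a maximizer with a ground state and using concavity of entropy gives
\begin{equation}\label{eq:scale}
S_H(u)\le (u/\eps)\,S_H(\eps)\qquad(u\ge\eps>0).
\end{equation}

\subsection{Requisite results from information theory}

For $\pm1$-valued distributions with means $a$ and $b$, comparison with the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\KL\le\frac{(a-b)^2}{1-b^2}.
\end{equation}
If $\E e^{\lambda\xi}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$, and $s$ is a $\pm1$-valued variable on the same probability space, then \cite{RZ,XR}
\begin{equation}\label{eq:xr}
|\E\,\xi s|\le\sqrt{2\tau^2I(\xi;s)}.
\end{equation}
We also use the following form of Assouad's method. Let $v^{(b)}$ denote $v$ with coordinate $b$ negated.

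\begin{lemma}\label{lem:flip}
Let $v$ be uniform on $\{\pm1\}^K$, let a transcript have law $\mathbb P_v$ given $v$, and let $\phi$ be a bounded $\mathbb R^K$-valued function of the transcript. Then
\[
\E[v\cdot\phi]\le\sqrt{\kappa\,\E\|\phi\|^2},\qquad\text{where }\kappa=\sum_b\E_v\KL(\mathbb P_v\|\mathbb P_{v^{(b)}}).
\]
\end{lemma}
\begin{proof}
For densities $p,q$, factor $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$ and recall that $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)$. Cauchy--Schwarz gives
\[
|\E_p\phi_b-\E_q\phi_b|^2\le2(\E_p\phi_b^2+\E_q\phi_b^2)\KL(p\|q).
\]
By symmetry, $\E[v_b\phi_b]=\frac12\E_v[v_b(\E_{\mathbb P_v}\phi_b-\E_{\mathbb P_{v^{(b)}}}\phi_b)]$. Sum over $b$ and apply Cauchy--Schwarz in $(b,v)$.
\end{proof}

\subsection{Requisite results about the quantum Ising model}\label{sec:facts}

The operators $U_j=(X_j+Z_j)/\sqrt2$ and $W_j=(X_j-Z_j)/\sqrt2$ anticommute and square to the identity. They satisfy
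\begin{equation}\label{eq:rot}
\tfrac i2[Y_j,W_j]=U_j,\qquad\tfrac i2[Y_j,U_j]=-W_j.
\end{equation}
On a cubic $D$-dimensional torus with $n$ sites and side at least $4$, define for $J>0$ and $h\in\mathbb R^n$
\begin{equation}\label{eq:ising}
H(h)=-\sum_jU_j-J\sum_{\{j,k\}\text{ edge}}W_jW_k-\sum_jh_jW_j .
\end{equation}
This is the transverse-field Ising model in a rotated basis. Put $H_0=H(0)$, $E_0=\lmin(H_0)$, and
\[
F(h)=E_0-\lmin(H(h)).
\]
The function $F$ is convex. By the Perron--Frobenius theorem $H_0$ has a unique ground state $\psi_0$. It is translation invariant and has $\ev{W_j}_{\psi_0}=0$, so $F\ge0$. The \emph{critical chain} is the case $D=J=1$.

\begin{fact}[Exact solution \cite{Pfeuty}]\label{fact:exact}
For the critical chain, $\lim_{n\to\infty}\ev{W_0W_r}_{\psi_0}=\Theta(r^{-1/4})$. In each of the two sectors of $\prod_jU_j$, the operator $H_0$ is a restriction of $\sum_q\omega_q(c_q^\dagger c_q-\frac12)$, where $c_q$ are fermionic modes and $\omega_q=4|\sin(q/2)|$. The $n$ momenta $q$ are the odd multiples of $\pi/n$ in one sector and the even multiples in the other. The two vacuum energies are $E_0=-2/\sin(\pi/2n)$ and $-2\cot(\pi/2n)\ge E_0$.
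\end{fact}

\begin{fact}[Ding--Song--Sun \cite{DSS}]\label{fact:dss}
In a classical ferromagnetic Ising model on a finite graph, with arbitrary real external fields $h$,
\[
0\le\ev{\sigma_x\sigma_y}_h-\ev{\sigma_x}_h\ev{\sigma_y}_h\le\ev{\sigma_x\sigma_y}_0 .
\]
\end{fact}
The left inequality is the FKG inequality. It matters for us that the fields may have mixed signs.

\begin{fact}[Gaussian domination \cite{DLS}]\label{fact:gd}
Suppose the torus has even side, and let $\mathcal G$ be the pseudoinverse of its positive semidefinite graph Laplacian. If $\sum_jh_j=0$, then $F(h)\le h^\top\mathcal Gh/(2J)$.
\end{fact}

For the chain we also use the space-time representation \cite{BG}. It is a probability measure $\ev{\cdot}_\beta$ on spins $\sigma(j,t)=\pm1$, indexed by $(j,t)\in\mathbb Z_n\times(\mathbb R/\beta\mathbb Z)$, such that for $0\le\tau\le\beta$
\begin{equation}\label{eq:path}
\frac{\tr\big(e^{-(\beta-\tau)H_0}e^{-\tau H(h)}\big)}{\tr e^{-\beta H_0}}
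=\Big\langle\exp\sum_jh_j\int_{-\tau/2}^{\tau/2}\sigma(j,t)\,dt\Big\rangle_\beta .
\end{equation}
This measure is the Trotter limit of finite classical ferromagnets, so Fact~\ref{fact:dss} holds for it too.

\section{Black-box formulation}\label{sec:oracle}

We use the sampling oracle of \cite{HN}. A query specifies an ansatz
$|\theta\rangle=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}|\Psi\rangle$,
a point $\theta$, and a partial derivative of order $k\ge0$ of $f(\theta)=\ev{H}_\theta$. The oracle proceeds as follows.
\begin{enumerate}
\item It expands $H$ and the differentiated generators in Pauli products. This writes the derivative as a sum of terms. Each term is a nonnegative weight, proportional to some $|h_a|$, times the mean of a $\pm1$-valued experiment. The experiment depends on $H$ only through $\operatorname{sign}(h_a)P_a$.
\item It deletes terms that vanish because a commutator involves disjoint sets of qubits. This rule sees $P_a$ only through its support.
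\item It samples a remaining term in proportion to its weight, runs the experiment once, and returns the outcome multiplied by the total remaining weight.
\end{enumerate}

Two cases will be used repeatedly. A zeroth-order query at $\psi$ returns $\pm\Lambda$, with mean $\ev H_\psi$. A first-order query at $\psi$, for a final pulse of angle zero generated by a Pauli $Q$ on qubit $j$, returns $\pm\Gamma_j$, with mean $\ev{\frac i2[Q,H]}_\psi$.

An algorithm knows a family containing $H$. It makes at most $T$ queries, possibly adaptively and with a new ansatz each time, and outputs a description of a state $\psi$. Its \emph{error} on $H$ is $\E\ev H_\psi-\lmin(H)$. For a family indexed by sign vectors $v$, the \emph{average error} is the mean of this quantity over uniform $v$. A lower bound for average error also holds for worst-case error.

\begin{lemma}[One coin per query \cite{HN}]\label{lem:coin}
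Let $0<\delta\le\frac12$. Suppose the Pauli expansion of $H_v$ depends on $v$ only through pairs of terms
\[
-\gamma(1+\delta v_b)P-\gamma(1-\delta v_b)P',
\]
where $\gamma>0$ and $P,P'$ have the same support. Then a query of any order can be simulated by choosing an index $b$, observing one $\pm1$-valued coin of mean $\delta v_b$, and post-processing. Neither the choice nor the post-processing uses $v$.
\end{lemma}
\begin{proof}
The two members of a pair are deleted together, and their combined weight does not depend on $v$. So step 3 can first select a pair or an unpaired term, with probabilities independent of $v$. The coin then selects the member of the pair, and is ignored for an unpaired term.
\end{proof}

\section{An entropy law for general Hamiltonians}\label{sec:entropy}

\begin{theorem}[General upper bound]\label{thm:upper}
Let $H=\sum_{a=1}^mh_aP_a$ have strength at most $g$, with the $P_a$ known. For any integer $t\ge1$, the procedure of Section~\ref{sec:est} makes $mt$ first-order queries at product states and returns an estimate $\widehat H$. Let $\psi$ be any state computed from $\widehat H$ with $\ev{\widehat H}_\psi\le\lmin(\widehat H)+\eps/2$. If
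\[
t\ge8g^2m\,S_H(\eps)/\eps^2,
\]
then $\psi$ has error at most $\eps$.
\end{theorem}

Let $\mathcal C(n,S,\eps)$ be the class of Hamiltonians on a line of $n$ qubits whose terms act within four consecutive qubits, whose strength is at most $6$, and which satisfy $S_H(\eps)\le S$.

\begin{theorem}[Optimality and separation]\label{thm:minimax}
Let $0<\eps\le n/32$ and $2+2\eps\ln(n/\eps)\le S\le n/2$. Worst-case error $\eps$ on $\mathcal C(n,S,\eps)$ is attainable with $O(n^2S/\eps^2)$ first-order queries. It requires $\Omega(n^2S/\eps^2)$ queries when all orders are allowed, and $\Omega(n^2S^2/\eps^2)$ queries when only order zero is allowed.
\end{theorem}

\subsection{Coefficient estimators from gradient queries}\label{sec:est}

To estimate $h_a$, choose a single-qubit Pauli $Q$ that anticommutes with $P_a$. Then $R=iQP_a$ is a non-identity Pauli product, up to sign. The density matrix $(I+R)/2^n$ is a uniform mixture of product states. Draw one of them and query the derivative generated by $Q$. The answer lies in $[-g,g]$, and its mean is
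\[
2^{-n}\tr\big((I+R)\tfrac i2[Q,H]\big)=\sum_{b:\ QP_b=-P_bQ}h_b\,2^{-n}\tr(iQP_a\,iQP_b)=h_a .
\]
Let $\hat h_a$ be the average of $t$ independent repetitions, and put $\widehat H=\sum_a\hat h_aP_a$. The errors $\xi_a=\hat h_a-h_a$ are independent. By Hoeffding's lemma they satisfy the hypothesis of \eqref{eq:xr} with $\tau^2=g^2/t$.

\subsection{Proof of Theorem~\ref{thm:upper}}

A state can exploit the errors $\xi$ only by storing information about them. Its capacity to do so is limited by its true energy.

\begin{lemma}\label{lem:holevo}
Let $\rho$ be a state that depends on $\xi$, possibly randomly, and let $u=\E\tr\rho H-\lmin(H)$. Then
\[
\big|\E\tr\rho(\widehat H-H)\big|\le\sqrt{2mg^2S_H(u)/t}.
\]
\end{lemma}
\begin{proof}
Let a register $\mathsf Q$ hold $\rho$. Independence of the $\xi_a$, the chain rule and strong subadditivity give
\[
\sum_aI(\xi_a;\mathsf Q)\le\sum_aI(\xi_a;\mathsf Q\mid\xi_1,\dots,\xi_{a-1})=I(\xi;\mathsf Q)\le\mathsf S(\E\rho)\le S_H(u).
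\]
For each $a$ separately, let $s_a$ be the outcome of measuring $P_a$ on $\mathsf Q$. By \eqref{eq:xr} and data processing,
\[
|\E\,\xi_a\tr\rho P_a|=|\E\,\xi_as_a|\le\sqrt{2g^2I(\xi_a;\mathsf Q)/t}.
\]
Sum over $a$ and apply Cauchy--Schwarz.
\end{proof}

Evaluating $\widehat H$ in a fixed ground state of $H$ shows that $\E\lmin(\widehat H)\le\lmin(H)$. The error $u$ of $\psi$ therefore satisfies
\[
u\le\eps/2+\sqrt{2mg^2S_H(u)/t}.
\]
If $u>\eps$, then \eqref{eq:scale} and the choice of $t$ bound the right side by $\eps/2+\sqrt{u\eps}/2<u$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, apply Theorem~\ref{thm:upper} to the list of all $m\le256n$ admissible Pauli products. Rounding $t$ up is harmless because $nS/\eps^2\ge1$.

\subsubsection{A hard family}

Put $K=\lfloor S/2\rfloor$, $L=\lfloor n/(4K)\rfloor$ and $\delta=2\eps/(KL)$. Then $K\ge S/4$, $n/8\le KL\le n/4$ and $\delta\le16\eps/n\le\frac12$. Group the first $2KL$ qubits into consecutive pairs, called cells, and group the cells into $K$ consecutive blocks of $L$ cells. On cell $x$, let $A_x=X\otimes X$ and $B_x=Z\otimes Z$. For $v\in\{\pm1\}^K$ define
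\[
H_v=\sum_{b}\sum_{x\in b}\big[-(1+\delta v_b)A_x-(1-\delta v_b)B_x+2A_xB_x\big]
-\sum_b\sum_{x,x+1\in b}A_xA_{x+1}-\sum_{j>2KL}(X_j+Z_j).
\]
This has the required range and strength, and Lemma~\ref{lem:coin} applies to it.

The operators $A_x$, $B_x$ and $X_j+Z_j$ commute. Measured from its minimum, the bracket for a cell in block $b$ takes the following values:
\[
\begin{array}{c|cccc}
(A_x,B_x)&(v_b,-v_b)&(-v_b,v_b)&(1,1)&(-1,-1)\\\hline
\text{excess}&0&4\delta&2+2\delta&6+2\delta
\end{array}
\]
All the brackets, bonds and single-qubit terms can be minimized at once. Hence
\begin{equation}\label{eq:excess}
H_v-\lmin(H_v)\ge2\delta\sum_b\sum_{x\in b}(1-v_bA_x).
\end{equation}

Next we bound the entropy. A joint eigenvector is specified by one value of $A_x$ in each block, together with $n-K$ defect bits. These record whether $A_x=B_x$, whether $A_x\ne A_{x+1}$ within a block, and whether a qubit $j>2KL$ is excited. Each defect costs energy at least $2$, so a state of excess energy at most $\eps$ has at most $\eps/2$ defects in expectation. Dephasing in this basis and using subadditivity gives
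\[
S_{H_v}(\eps)\le K\ln2+\tfrac\eps2\ln\tfrac{2en}{\eps}\le K+\eps\ln\tfrac n\eps\le S.
\]
Thus $H_v\in\mathcal C(n,S,\eps)$.

\subsubsection{Completing the proof}

Let $\phi_b=L^{-1}\sum_{x\in b}\ev{A_x}_\psi$, where $\psi$ is the output state. By \eqref{eq:excess} and Lemma~\ref{lem:flip}, the average error is at least $4\eps(1-\sqrt{\kappa/K})$. Error at most $\eps$ therefore forces $\kappa\ge K/2$.

For queries of any order, take the transcript to be the record of indices and coins in Lemma~\ref{lem:coin}, together with all other randomness. Each coin involves one coordinate of $v$. The chain rule and \eqref{eq:kl} give $\kappa\le6\delta^2T$, so $T=\Omega(Kn^2/\eps^2)$.

For zeroth-order queries, take the transcript to be the answers and the algorithm's randomness. The normalization $\Lambda\in[2n,5n/2]$ is independent of $v$. At least $n/2$ qubits carry the term $X_j+Z_j$, so
\[
\|H_v\|\le\Lambda-(2-\sqrt2)n/2\le0.9\Lambda .
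\]
Negating $v_b$ changes the energy of any state by at most $4\delta L=8\eps/K$. By \eqref{eq:kl}, $\kappa\le CTK\cdot\eps^2/(K^2n^2)$. Hence $T=\Omega(K^2n^2/\eps^2)$. \qed

\subsection{When does the $1/\eps$ rate hold?}

Take $m=O(n)$ and $g=O(1)$. The trivial bound $S_H\le n\ln2$ gives $O(n+n^3/\eps^2)$ queries. At the other extreme, suppose that $H-\lmin(H)\ge\Delta N$, where $N$ is any unitary conjugate of the Hamming weight operator. Then $S_H(\eps)\le(\eps/\Delta)\ln(en\Delta/\eps)$ for $\eps\le n\Delta/2$, and the cost is $O(n+n^2\ln(en\Delta/\eps)/(\Delta\eps))$. The algorithm does not need to know the unitary.

The entropy is never much smaller than this. Depolarize each qubit of a ground state with probability $\eps/(gn)\le1$. The energy rises by at most $\eps$. By additivity of the minimum output entropy of this channel \cite{King}, the entropy becomes at least $\frac{\eps}{2g}\ln\frac{2gn}{\eps}$. So for $1\le\eps\le n/32$, the range of $S$ in Theorem~\ref{thm:minimax} covers all possible values up to constant factors.

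\section{Query complexity of the quantum Ising model}\label{sec:ising}

With $H(h)$ as in \eqref{eq:ising} and $0<\delta\le\frac12$, define
\[
\mathcal I_\delta=\{H(\delta v):v\in\{\pm1\}^n\}.
\]
At $J=0$ this would be the family of \cite{HN}, up to normalization and a reparametrization of $\delta$. The single-qubit part of $H(\delta v)$ at site $j$ is $-[(1+\delta v_j)X_j+(1-\delta v_j)Z_j]/\sqrt2$, so Lemma~\ref{lem:coin} applies.

\begin{theorem}[Critical chain]\label{thm:critical}
There are universal constants $a,c_*,C_*>0$ with the following property. Let $D=J=1$, $C_*/n\le\eps\le c_*n$ and $\delta=a(\eps/n)^{11/16}$. Consider achieving average error at most $\eps$ on $\mathcal I_\delta$.
\begin{enumerate}
\item[(a)] It suffices to make $O(n(n/\eps)^{11/8})$ first-order queries, all at $\psi_0$. With a further factor $O(\log(n/\eps))$, the worst-case error is at most $\eps$.
\item[(b)] Every algorithm needs $\Omega(n(n/\eps)^{11/8})$ queries, whatever their orders.
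\item[(c)] Every zeroth-order algorithm needs $\Omega(n^2(n/\eps)^{7/8})$ queries. If it only queries states with $\ev{H_0}\le E_0+R\eps$, where $R\ge1$, it needs $\Omega(n^3/(R\eps))$ queries.
\end{enumerate}
\end{theorem}

\begin{theorem}[Three or more dimensions]\label{thm:3d}
Fix $D\ge3$ and $J>0$, and let the torus have even side. There are $a,c_*>0$ such that for $1\le\eps\le c_*n$ and $\delta=a\sqrt{\eps/n}$, average error $\eps$ on $\mathcal I_\delta$ is attainable with $O(n^2/\eps)$ first-order queries and requires $\Omega(n^2/\eps)$ queries of any order. All constants depend only on $D$ and $J$.
\end{theorem}

\subsection{Reduction to a random-field problem}

For a state $\psi$, put $u(\psi)=\ev{H_0}_\psi-E_0$ and $w(\psi)=(\ev{W_j}_\psi)_j$. Then
\begin{equation}\label{eq:legendre}
F(h)=\max_\psi\,[h\cdot w(\psi)-u(\psi)].
\end{equation}
Define the \emph{disorder response} $\Phi(s)=\E_vF(sv)$, which is convex and nonnegative. An algorithm with output $\psi$ has
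\begin{equation}\label{eq:gain}
\text{average error}=\Phi(\delta)-G,\qquad G=\E[\delta v\cdot w(\psi)-u(\psi)].
\end{equation}
We call $G$ its \emph{gain}.

\begin{definition}
A \emph{coordinate martingale} is a bounded process $M_0=0,M_1,\dots,M_T$ in $\mathbb R^n$ of the following kind. At each step an index is chosen, and only that coordinate changes. The increment has mean zero given the past and the chosen index. The \emph{variance} of the process is $V=\sum_t\E\|M_t-M_{t-1}\|^2=\E\|M_T\|^2$.
\end{definition}

For example, revealing $sv$ one coordinate at a time gives a coordinate martingale of variance $ns^2$.

\begin{lemma}[Gain of an arbitrary algorithm]\label{lem:mart}
For every $T$-query algorithm on $\mathcal I_\delta$, there is a coordinate martingale of variance at most $4\delta^4T$ such that $G\le\E F(M_T)$.
\end{lemma}
\begin{proof}
Simulate the oracle by Lemma~\ref{lem:coin}, and let $M_t$ be the posterior mean of $\delta v$ after $t$ coins. The likelihood factorizes over sites, so the posterior is a product distribution and each coin changes only its own coordinate. A coin with outcome $s$ changes the posterior mean $x$ of $v_j$ by
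\[
\frac{x+s\delta}{1+s\delta x}-x=\frac{s\delta(1-x^2)}{1+s\delta x}.
\]
Thus the increments of $M$ have size at most $2\delta^2$. Given the full record, $\psi$ is independent of $v$. By \eqref{eq:legendre}, $G=\E[M_T\cdot w(\psi)-u(\psi)]\le\E F(M_T)$.
\end{proof}

\begin{lemma}[A first-order algorithm]\label{lem:alg}
For $0<\eta\le\frac14$, using $O_{D,J}(n\delta^{-2}\log(1/\eta))$ first-order queries at $\psi_0$, one can achieve average error at most $2\eta\Phi(2\delta)$. From the same queries one can instead achieve worst-case error at most $4\eta\delta n$.
\end{lemma}
\begin{proof}
We first bound $\nu=\ev{U_j}_{\psi_0}$. Let $x=\min\{1,1/(2JD)\}$. The product state with $\ev{U_j}=x$ and $\ev{W_j}=\sqrt{1-x^2}$ has energy per site $-x-JD(1-x^2)\le-JD-x/2$. Also $E_0/n\ge-JD-\nu$. Hence $\nu\ge x/2$.

Query the derivative generated by $Y_j$ at $\psi_0$. Since $\psi_0$ is an eigenvector of $H_0$, equation \eqref{eq:rot} shows that the answer has mean $-\delta\nu v_j$. Its magnitude is $\sqrt2+4JD$. Majority votes over an odd number $O_{D,J}(\delta^{-2}\log(1/\eta))$ of queries per site give estimates $\hat v_j$. These are wrong independently, each with a known probability $\eta'\le\eta$ that does not depend on $v$.

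The vector $\hat v$ is uniform, and $\E[v\mid\hat v]=(1-2\eta')\hat v$. Output a ground state of $H((1-2\eta')\delta\hat v)$. Its gain is $\Phi((1-2\eta')\delta)$. By convexity, the average error is at most $2\eta'[\Phi(2\delta)-\Phi(\delta)]\le2\eta\Phi(2\delta)$.

For the second claim, output a ground state of $H(\delta\hat v)$. For each $v$ its error is at most $2\E\|H(\delta v)-H(\delta\hat v)\|\le4\eta\delta n$.
\end{proof}

It remains to bound $\E F(M_T)$ from above and $\Phi$ from below.

\subsection{The disorder response of the critical chain}

In this subsection $D=J=1$. Define $\chi_{jk}=\int_0^\beta\ev{\sigma(j,0)\sigma(k,t)}_\beta\,dt$. Let $B_r(x)$ be the space-time box of radius $r$ around $x$ in the maximum norm. The following zero-field estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:corr}
There is a constant $\beta_0\ge1$ such that the following hold.
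\begin{enumerate}
\item[(i)] If $\beta_0\le\beta\le n$, then $\chi_{jj}\le C\beta^{3/4}$ and $\sum_k\chi_{jk}\le C\beta^{7/4}$.
\item[(ii)] Let $\ell\ge\beta_0$ be an integer and let $n,\beta\ge400\ell$. Condition $\ev\cdot_\beta$ on arbitrary spins on the boundary of and outside $B_{100\ell}(j_0,0)$. Then for $|j-j_0|\le\ell$, the conditional variance of $\int_{-\ell}^\ell\sigma(j,t)\,dt$ is at least $c\ell^{7/4}$.
\end{enumerate}
\end{lemma}

\subsubsection{Upper bound for adaptive disorder}

We smooth $F$ by introducing a temperature. Fact~\ref{fact:dss} then controls the curvature at every field that an adaptive algorithm might reach.

\begin{lemma}\label{lem:response}
Let $\beta_0\le\beta\le n$. Every coordinate martingale of variance $V$ satisfies
\begin{equation}\label{eq:up}
\E F(M_T)\le C\big(n\beta^{-2}+\beta^{3/4}V\big).
\end{equation}
Moreover, every state $\psi$ satisfies
\begin{equation}\label{eq:mag}
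\|w(\psi)\|^2\le C\beta^{7/4}\big(u(\psi)+n\beta^{-2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $F_\beta(h)=E_0+\beta^{-1}\ln\tr e^{-\beta H(h)}$, so that $F\le F_\beta$. By Fact~\ref{fact:exact}, each sector contributes at most $\prod_q(1+e^{-\beta\omega_q})\le e^{C(1+n/\beta)}$ to $\tr e^{-\beta(H_0-E_0)}$. Since $\beta\le n$,
\[
F_\beta(0)\le Cn\beta^{-2}.
\]
Spin-flip symmetry gives $\nabla F_\beta(0)=0$. By \eqref{eq:path} with $\tau=\beta$, the derivative $\partial_j\partial_kF_\beta(h)$ equals $\beta^{-1}$ times the covariance, in the field $h$, of $\int\sigma(j,t)\,dt$ and $\int\sigma(k,t)\,dt$. Fact~\ref{fact:dss} yields
\[
0\le\partial_j\partial_kF_\beta(h)\le\chi_{jk}\qquad\text{for all }h\in\mathbb R^n .
\]

Suppose a step of the martingale changes coordinate $j$ by $d$. By Taylor's theorem,
\[
F_\beta(M_t)\le F_\beta(M_{t-1})+d\,\partial_jF_\beta(M_{t-1})+\tfrac12\chi_{jj}d^2 .
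\]
The middle term has mean zero. Summing over steps and using Lemma~\ref{lem:corr}(i) proves \eqref{eq:up}.

The operator norm of the Hessian is at most its largest row sum. So for a constant $C_1$ and all $h$,
\[
h\cdot w(\psi)-u(\psi)\le F_\beta(h)\le C_1\big(n\beta^{-2}+\beta^{7/4}\|h\|^2\big).
\]
Taking $h=w(\psi)/(2C_1\beta^{7/4})$ proves \eqref{eq:mag}.
\end{proof}

\subsubsection{Lower bound for independent disorder}

\begin{lemma}\label{lem:lower}
If $\ell=\lceil\delta^{-8/11}\rceil$ satisfies $\beta_0\le\ell\le n/400$, then $\Phi(\delta)\ge cn\delta^{16/11}$.
\end{lemma}
\begin{proof}
Choose $K=\lfloor n/(400\ell)\rfloor$ sites $j_1,\dots,j_K$ at mutual distances at least $400\ell$, and let $I_b=\{j:|j-j_b|\le\ell\}$. Let $h$ equal $\delta v$ on $\bigcup_bI_b$ and vanish elsewhere. Jensen's inequality gives $\Phi(\delta)\ge\E F(h)$. Put
\[
z_j=\int_{-\ell}^{\ell}\sigma(j,t)\,dt,\qquad y_b=\delta\sum_{j\in I_b}v_jz_j .
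\]
By \eqref{eq:path} with $\tau=2\ell$,
\begin{equation}\label{eq:trial}
\lim_{\beta\to\infty}\big\langle e^{y_1+\dots+y_K}\big\rangle_\beta
=\big\langle e^{-2\ell(H(h)-E_0)}\big\rangle_{\psi_0}\le e^{2\ell F(h)} .
\end{equation}

Fix $\beta\ge400\ell$. Let $\ev\cdot^{(b)}$ be $\ev\cdot_\beta$ reweighted by $e^{y_1+\dots+y_{b-1}}$ and normalized. Then
\[
\ln\ev{e^{y_1+\dots+y_K}}_\beta=\sum_b\ln\ev{e^{y_b}}^{(b)}.
\]
We show that each summand has expectation at least a positive constant. Condition on the signs in the earlier intervals, which fixes the measure $\ev\cdot^{(b)}$. Let $\Sigma$ be the covariance matrix of $(z_j)_{j\in I_b}$ in this measure. The reweighting involves only spins outside $B_{100\ell}(j_b,0)$. Lemma~\ref{lem:corr}(ii) and the law of total variance therefore give
\[
\delta^2\tr\Sigma\ge c\delta^2\ell^{11/4}\ge c .
\]

For independent copies $y,y'$ of a bounded random variable, $\ev{e^y}\ev{e^{-y}}=\ev{\cosh(y-y')}\ge1+\Var y$. The signs $s=(v_j)_{j\in I_b}$ are symmetric, so
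\[
\E_s\ln\ev{e^{y_b}}^{(b)}=\tfrac12\E_s\ln\big(\ev{e^{y_b}}^{(b)}\ev{e^{-y_b}}^{(b)}\big)\ge\tfrac12\E_s\ln\big(1+\delta^2s^\top\Sigma s\big).
\]
As $\Sigma$ is positive semidefinite, $s^\top\Sigma s$ is nonnegative, has mean $\tr\Sigma$, and has second moment at most $3(\tr\Sigma)^2$. By the Paley--Zygmund inequality it is at least $\frac12\tr\Sigma$ with probability at least $1/12$. The last display is therefore at least a positive constant, uniformly in $\beta$.

Summing over $b$ and using \eqref{eq:trial} gives $2\ell\,\E F(h)\ge cK$. Thus $\Phi(\delta)\ge cn/\ell^2\ge cn\delta^{16/11}$.
\end{proof}

Taking $\beta=\ell$ and $V=n\delta^2$ in \eqref{eq:up} gives the reverse inequality. So $\Phi(\delta)=\Theta(n\delta^{16/11})$ in the range of Lemma~\ref{lem:lower}.

\subsection{Proof of Theorem~\ref{thm:critical}}

Choose $a$ so that the lower bound of Lemma~\ref{lem:lower} equals $2\eps$. Put $\beta=A\sqrt{n/\eps}$, with a constant $A\ge2$ large enough that the term $Cn\beta^{-2}$ in \eqref{eq:up} is at most $\eps/2$. Both $\ell$ and $\beta$ are $\Theta(\sqrt{n/\eps})$. For small enough $c_*$ and large enough $C_*$, we have $\delta\le\frac12$ and the hypotheses of Lemmas~\ref{lem:response} and~\ref{lem:lower} hold. By \eqref{eq:gain}, average error at most $\eps$ then implies $G\ge\eps$.

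\medskip\noindent\emph{(a)} Apply \eqref{eq:up} with $V=4n\delta^2$ to obtain $\Phi(2\delta)=O(\eps)$. Now use Lemma~\ref{lem:alg}, with $\eta$ a small constant for average error and with $\eta=\eps/(2n)$ for worst-case error.

\medskip\noindent\emph{(b)} Lemma~\ref{lem:mart} and \eqref{eq:up} give $\eps\le G\le\eps/2+C\beta^{3/4}\delta^4T$. Hence
\[
T\ge c\eps\,(n/\eps)^{11/4-3/8}=cn(n/\eps)^{11/8}.
\]

\medskip\noindent\emph{(c)} Suppose every queried state has $\|w\|^2\le\mu$. Here $\Lambda=(2+\sqrt2)n$ and $\|H(\delta v)\|\le(1+\sqrt2)n=\Lambda/\sqrt2$. Negating $v_j$ changes the mean of an answer by $2\delta|w_j|$. By \eqref{eq:kl} and the chain rule, the quantity $\kappa$ of Lemma~\ref{lem:flip} satisfies
\[
\kappa\le8\delta^2\mu T/\Lambda^2\le\delta^2\mu T/n^2 .
\]
Let $\bar u=\E u(\psi)$ for the output state $\psi$. Lemma~\ref{lem:flip} with $\phi=w(\psi)$, followed by \eqref{eq:mag} and the inequality $\sqrt{xy}\le x+y/4$, gives
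\[
G\le\sqrt{C\delta^2\kappa\beta^{7/4}(\bar u+n\beta^{-2})}-\bar u\le n\beta^{-2}+C\delta^2\kappa\beta^{7/4}.
\]
Since $G\ge\eps$ and $n\beta^{-2}\le\eps/4$,
\[
T\ge\frac{c\eps n^2}{\delta^4\beta^{7/4}\mu}\ge\frac{cn^3(n/\eps)^{7/8}}{\mu}.
\]
We may always take $\mu=n$. Under the energy restriction, \eqref{eq:mag} allows $\mu=CR\eps(n/\eps)^{7/8}$. These two choices give the two bounds. \qed

\subsection{An obstruction to strong convexity}

Consider an ansatz and a closed convex parameter set, both independent of $v$. Let $\Gamma$ be the sum, over the parameters, of the magnitudes of the corresponding first-order answers. In the example of \cite{HN}, $\Gamma=\Theta(n)$ and the energy is $\Theta(1)$-strongly convex.

\begin{corollary}\label{cor:convex}
In the setting of Theorem~\ref{thm:critical}, suppose that for every $v$ the energy is $\lambda$-strongly convex on the parameter set in the Euclidean norm, and its minimum there is within $\eps/2$ of $\lmin(H(\delta v))$. Then $\Gamma^2/\lambda=\Omega(n^2(n/\eps)^{3/8})$. In particular, $\Gamma=O(n)$ implies $\lambda=O((\eps/n)^{3/8})$.
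\end{corollary}
\begin{proof}
By \cite[Section 4]{HN}, projected stochastic gradient descent comes within $\eps/2$ of that minimum in expectation using $\lceil4\Gamma^2/(\lambda\eps)\rceil$ queries. Compare with Theorem~\ref{thm:critical}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3d}}

Constants in this proof may depend on $D$ and $J$. The uniform part of a field $h$ contributes an operator of norm $|\sum_jh_j|$. Fact~\ref{fact:gd} therefore gives, for all $h$,
\[
F(h)\le\frac{h^\top\mathcal Gh}{2J}+\Big|\sum_jh_j\Big|\le\frac{h^\top\mathcal Gh}{2J}+\Big(\sum_jh_j\Big)^2+\frac14 .
\]
For $D\ge3$, the diagonal entries $\mathcal G_{jj}=n^{-1}\sum_{q\ne0}\big(2\sum_{r=1}^D(1-\cos q_r)\big)^{-1}$ are bounded uniformly in $n$. Distinct coordinates of a coordinate martingale are uncorrelated, because they never change in the same step. Hence
\begin{equation}\label{eq:3d}
\E F(M_T)\le CV+\tfrac14 .
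\end{equation}

To bound $\Phi$ from below, use the trial state $\prod_je^{-i\theta v_jY_j/2}\psi_0$ with $0\le\theta\le\pi/2$. By \eqref{eq:rot}, the rotation replaces $U_j$ by $U_j\cos\theta-v_jW_j\sin\theta$ and $W_j$ by $W_j\cos\theta+v_jU_j\sin\theta$. Average over $v$ and put $s=\sin\theta$. Using $1-\cos\theta\le s^2$, we obtain
\[
\Phi(\delta)\ge n\big(\delta\nu s-(1+JD)s^2\big),
\]
where $\nu\ge c$ as in Lemma~\ref{lem:alg}. Taking $s=\delta\nu/(2+2JD)$ gives $\Phi(\delta)\ge cn\delta^2$.

Choose $a$ so that this lower bound equals $2\eps$, and $c_*$ so that $\delta\le\frac12$. Average error at most $\eps$ forces $\eps\le G\le C\delta^4T+\frac14$, by Lemma~\ref{lem:mart} and \eqref{eq:3d}. As $\eps\ge1$, we get $T=\Omega(n^2/\eps)$. Equation \eqref{eq:3d} also gives $\Phi(2\delta)=O(\eps)$, so Lemma~\ref{lem:alg} with constant $\eta$ supplies the upper bound. \qed

\section{Conclusion and open questions}\label{sec:open}

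In the black-box model, the low-energy entropy of a Hamiltonian with $O(n)$ terms and bounded strength bounds the number of gradient measurements needed to optimize it. In the range of Theorem~\ref{thm:minimax}, no better bound in terms of that entropy is possible. Individual models can do better. The critical Ising chain has entropy $O(\sqrt{n\eps})$, which suggests the exponent $3/2$, whereas the exponent for our family is $11/8$. The difference is the scaling dimension $1/8$ of the spin operator.

The heuristic of the introduction extends to a critical point in dimension $D$ with dynamical exponent $z$, perturbed by an operator of scaling dimension $x$. It suggests a cost $n(n/\eps)^\gamma$ with
\[
\gamma=\max\Big\{1,\ \frac{D+2z-2x}{D+z}\Big\}.
\]
Theorems~\ref{thm:critical} and~\ref{thm:3d} agree with this formula, but in general it is a conjecture. The two-dimensional Ising model is a natural next case.

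Two further questions remain. The first is whether our zeroth-order lower bounds can be matched by algorithms. The second is computational. On a chain, the estimated Hamiltonian can be minimized to the required precision by cutting it into segments of length $O(n/\eps)$, which takes time $n2^{O(n/\eps)}$. We do not know whether a polynomial-time gradient method, perhaps on a multiscale ansatz, attains the exponent $11/8$.

\appendix
\section{Correlation estimates for the critical chain}\label{app}

We prove Lemma~\ref{lem:corr} by standard random-cluster arguments.

\subsection{The random-cluster representation}

Place cuts on the time lines at rate $1$ and bridges between adjacent lines at rate $2$. Weight each configuration by $2$ raised to the number of clusters, and call the resulting probability measure $\varphi$. Giving the clusters independent uniform signs produces $\ev\cdot_\beta$. In particular, $\ev{\sigma(x)\sigma(y)}_\beta=\varphi(x\leftrightarrow y)$. We use the FKG inequality, the domain Markov property and monotonicity in boundary conditions \cite{BG}. We also use the following theorem.

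\begin{fact}[Strong RSW property of the critical quantum model \cite{DLM}]\label{fact:rsw}
For each $\varrho\ge1$ there is $c(\varrho)>0$ such that the following holds for all sufficiently large $r$. Take an axis-parallel rectangle with sides $r$ and $\varrho r$, in either orientation, and the random-cluster measure on its $r$-neighborhood with any boundary condition. Then the rectangle is crossed in the long direction by an open path with probability at least $c(\varrho)$. The same holds for a dual path.
\end{fact}

By FKG, a bounded number of such crossings can be combined. This gives open or dual circuits in annuli of fixed shape, with probability at least a constant.

Let $\pi(r)$ be the probability that $x$ is connected to $\partial B_r(x)$ under the wired measure on $B_r(x)$. If $B_r(x)$ and $B_r(y)$ are disjoint, then monotonicity gives
\begin{equation}\label{eq:armup}
\varphi(x\leftrightarrow y)\le\pi(r)^2 .
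\end{equation}
Conversely, let $x,y$ lie on a common horizontal or vertical line, at distance between $4r$ and $16r$. Let $\varphi'$ be the measure, with any boundary condition, on a region containing the $4r$-neighborhood of the segment between them. We claim that for large $r$,
\begin{equation}\label{eq:armlow}
\varphi'(x\leftrightarrow y)\ge c\,\pi(r)^2 .
\end{equation}
An open circuit surrounds $x$ in $B_r(x)\setminus B_{r/2}(x)$ with probability at least $c$. Given the outermost such circuit, the measure inside is wired, so $x$ is connected to the circuit with probability at least $\pi(r)$. The same holds at $y$. A long crossing of the rectangle of width $r/2$ centered on the segment meets both circuits. These three events are increasing, and FKG proves \eqref{eq:armlow}.

Apply both bounds to $x=(0,0)$ and $y=(4r,0)$, and let $\beta\to\infty$ and then $n\to\infty$. Fact~\ref{fact:exact} gives $\pi(r)=\Theta(r^{-1/8})$.

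\subsection{Proof of Lemma~\ref{lem:corr}}

\emph{(i)} Let $x=(0,0)$ and $y=(j,t)$, and put $d=\max\{|j|,|t|\}$ in periodic distances. We claim that
\begin{equation}\label{eq:twopoint}
\varphi(x\leftrightarrow y)\le C\min\{1+d,\beta\}^{-1/4}e^{-c|j|/\beta}.
\end{equation}
This is trivial for bounded $d$. Otherwise take $r=\lfloor\min\{d,\beta\}/3\rfloor$. The boxes $B_r(x)$ and $B_r(y)$ are disjoint and embed in the torus. Given any configuration outside them, the probability that both centers reach their boundaries is at most $\pi(r)^2$. This gives the power in \eqref{eq:twopoint}.

A connection must also traverse one of the two spatial arcs between the boxes. Each arc contains at least $c|j|/\beta-C$ disjoint slabs of width $\lceil\beta\rceil$. Given everything outside a slab, it contains a dual loop winding around the time circle with probability at least $c$. To see this, combine by FKG a bounded number of dual crossings of rectangles with short side about $\beta/100$. Such a loop blocks the arc. This gives the exponential factor.

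Integrating \eqref{eq:twopoint} over $t$ at $j=0$ gives $\chi_{00}\le C\beta^{3/4}$. Integrating over $t$ and summing over $j$ gives $\sum_j\chi_{0j}\le C\beta^{7/4}$. Translation invariance completes part (i).

\medskip\noindent\emph{(ii)} All boxes here are centered at $(j_0,0)$. Given the boundary spins, the random-cluster configuration in $B_{100\ell}$ has the wired law, conditioned on the event that no open path joins boundary points of opposite sign. This event is decreasing. By FKG, a dual circuit in $B_{40\ell}\setminus B_{20\ell}$ therefore still has probability at least $c$.

Given the outermost such circuit, the measure inside it is free and dominates the free measure on $B_{20\ell}$. Take $s,t\in[-\ell,\ell]$ with $|s-t|\ge\ell$. By \eqref{eq:armlow} with $r=\lfloor\ell/4\rfloor$, the points $(j,s)$ and $(j,t)$ lie in a common cluster that avoids $\partial B_{100\ell}$ with probability at least $c\ell^{-1/4}$.

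Given the configuration, clusters that avoid the boundary have independent uniform signs. By the law of total variance,
\[
\Var\int_{-\ell}^\ell\sigma(j,t)\,dt\ \ge\ \int_{-\ell}^\ell\!\int_{-\ell}^\ell\Pr\big[(j,s)\leftrightarrow(j,t),\ (j,s)\nleftrightarrow\partial B_{100\ell}\big]\,ds\,dt\ \ge\ c\ell^{7/4}.
\]
This proves part (ii). \qed

\end{document}
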